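\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\title{Optimization Guarantees for Neural Operators\\ can be Proved Along a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cisneros-Velarde, Shrimali and Banerjee obtained gradient descent (GD) guarantees for wide Deep Operator Networks (DONs) and Fourier Neural Operators (FNOs) from the restricted strong convexity (RSC) and smoothness of the two losses. Their proof estimates Hessians block by block, with a separate analysis for each architecture. In this paper, we give a short proof common to both. We follow a network along one line in parameter space, where three scalar recursions control it, and we pass to the loss by expanding a square. The dependence on the widths and on the number of outputs is unchanged, the constants are explicit and polynomial in the depth, and the failure probabilities are smaller. The only result we import is the tail bound for the norm of a Gaussian matrix. We also make explicit the admissible radius and the non-stationarity hypothesis that the original RSC statements need, and show that neither can be omitted.
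\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural operators learn maps between function spaces, such as the solution operator of a partial differential equation. Two standard architectures are Deep Operator Networks (DONs)~\citep{lu} and Fourier Neural Operators (FNOs)~\citep{li}, and training either one is a non-convex problem. The main result of \citet{csb}, hereafter CSB, is that a step of gradient descent (GD) contracts the optimality gap of both models whenever the squared norm of the average gradient of the predictor exceeds a threshold of order $1/\sqrt{\text{width}}$. It consists of five theorems: a general loss reduction theorem and, for each architecture, one theorem on restricted strong convexity (RSC) and one on smoothness.

Most of that proof is spent on Hessians. For FNOs, the Hessian of the predictor is split according to pairs of layers and types of weights, and each block is bounded through norms of order-3 tensors. For DONs, the corresponding bounds are imported from \citet{bczb}, and the Hessian of the loss is then estimated block by block at an intermediate point.

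In this paper, \textbf{we prove all five theorems without forming a Hessian matrix}. The argument has two steps.

\textbf{The \emph{first step} is to move all the weights at once along a line.} At unit speed, a hidden layer of width $m$ has size $O(\sqrt m)$, velocity $O(1)$, and acceleration $O(1)$. Each of these facts is a one-line induction in the Euclidean norm. The output layer then supplies the factor $1/\sqrt m$. Fourier layers need no separate treatment, because their matrix is still linear in the weights.

\textbf{The \emph{second step} is to expand the square in the loss.} This expresses the linearization error of the loss exactly through that of the predictor. Smoothness is an upper bound on this expression and RSC is a lower bound. The two architectures differ by a single bilinear term.

\textbf{Two points in the original statements have to be made precise.} First, the RSC theorem for DONs is stated for a ``suitable'' radius $\rho_2$. We prove it for every $\rho_2\le m_f^{-1/2}+m_g^{-1/2}$, where $m_f,m_g$ are the two widths, and we show that it is false for radii of larger order. Second, the claim that the restricted set contains a point of smaller loss needs a non-stationarity hypothesis. The original proofs use one tacitly, and we state ours. With a modified restricted set, we also obtain the DON guarantee for \emph{every} radius and at \emph{every} non-stationary iterate, with the same RSC parameter.

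\textbf{Paper Organization}. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} defines the models. Section~\ref{sec:frame} states the loss reduction theorem, and Sections~\ref{sec:don} and~\ref{sec:fno} state the results for DONs and FNOs. Section~\ref{sec:comp} compares the two proofs and Section~\ref{sec:concl} concludes. Appendices~\ref{app:frame}--\ref{app:fno} contain the entire proof. Appendix~\ref{app:ex} contains two counterexamples, which the proof does not use.

\textbf{Notation}. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\odot$ for the entrywise product, and $[n]=\{1,\dots,n\}$. Gradients are taken in the parameters $\theta$, and dots denote derivatives in a real variable $s$.

\section{Related Work}
\label{sec:related}

The models and the five statements are those of CSB; our comments refer to the arXiv version, and we know of no other proof. The RSC approach to neural network training is due to \citet{bczb} and was extended to weight normalization by \citet{cckb}. Its Hessian bounds descend from \citet{lzb}, and its loss reduction step is the argument of \citet{polyak}; see also \citet{kns}.

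Both of our steps use known devices. Differentiating a network in one direction is classical~\citep{pearl}. \citet{rh} estimate smoothness constants by a forward pass through the layers, and related recursions appear in \citet{large}, \citet{dd} and \citet{wong}. Lemma~\ref{lem:line} is a recursion of this kind that keeps track of the width. Identity~\eqref{eq:identity} is the square-loss case of the decomposition of the linearization error in \citet[Proposition~1 and Lemma~1]{agd}. These works use the devices for upper bounds. Our contribution is to show that they also give the RSC lower bounds, and so replace the whole Hessian analysis of neural operators.

\section{Learning Neural Operators}
\label{sec:setup}

The data are $n$ input functions $u^{(i)}$, the $i$-th having $q_i$ output locations. A \emph{sample} is a pair $(i,j)$ with $j\in[q_i]$, and $\E=\frac1n\sum_{i=1}^n\frac1{q_i}\sum_{j=1}^{q_i}$ is the average over samples. Suppressing the sample index, let $G(\theta)$ be the prediction and $G^\dagger$ the target, and put
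\[
r(\theta)=G(\theta)-G^\dagger,\qquad \cL(\theta)=\E[r(\theta)^2],\qquad Y=\max_{i,j}|G^\dagger|.
\]
Both operators are built from scalar networks with $H$ hidden layers of width $m$ and an entrywise activation $\phi$:
\begin{equation}
\label{eq:net}
a_l=\phi(A_la_{l-1})\in\R^m,\quad l\in[H],\qquad h=\frac1{\sqrt m}\ip{v}{a_H}.
\end{equation}

\subsection{Learning Deep Operator Networks (DONs)}

A DON predicts $G=\sum_{k=1}^Kf_kg_k$. The branch output $f_k$ is the network~\eqref{eq:net} with $H=L-1$, $m=m_f$, $A_l=W_f^{(l)}/\sqrt{m_f}$, and $v$ the $k$-th row of an output matrix $W_f^{(L)}$. Its input $a_0\in\R^R$ lists the values of $u^{(i)}$ at $R$ points. The trunk output $g_k$ is defined in the same way from a width $m_g$ and matrices $W_g^{(l)}$, and its input is the output location in $\R^{d_y}$. The vector $\theta=(\theta_f,\theta_g)$ collects the entries of the branch and trunk matrices.

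\subsection{Learning Fourier Neural Operators (FNOs)}

An FNO predicts $G=h$, where $h$ is the network~\eqref{eq:net} with $H=L+1$, the input $a_0\in\R^d$ is a fixed encoding of the sample, and
\[
A_1=\frac{W^{(1)}}{\sqrt m},\qquad A_l=\frac{W^{(l)}+\operatorname{Re}(F^*R^{(l)}F)}{\sqrt m},\quad 2\le l\le L+1.
\]
The vector $\theta$ collects $v$ and the entries of the real matrices $W^{(l)}$ and $R^{(l)}$. The discrete Fourier matrix $F$ is normalized to be unitary, as in the proofs of CSB, and we write the real part so that $\phi$ has a real argument. All we use is that the Fourier term is linear in $R^{(l)}$ and has norm at most $\norm{R^{(l)}}$.

\subsection{Activation and Constants}

\begin{asmp}[{\bf Activation function}]
\label{as:act}
The function $\phi$ is twice differentiable, with $|\phi'|\le1$ and $|\phi''|\le\beta_\phi$.
\end{asmp}

We call a matrix with $m$ rows \emph{$\sigma$-initialized} if its entries are independent centered Gaussians with standard deviation $\sigma/(2+\sqrt{2\log m/m})$. This is the initialization of CSB.

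Each architecture will come with a layer gain $\lambda>0$, a ratio $\nu\ge1$ of input dimension to width, and a radius $\rho_1$ for the output layer. All our constants derive from
\begin{equation}
\label{eq:const}
\begin{gathered}
S=\sum_{j=0}^H\lambda^j,\qquad C_0=S(\nu+|\phi(0)|),\qquad C_1=2SC_0,\qquad C_2=S(4C_1+\beta_\phi C_1^2),\\
C=(2+\rho_1)C_2,\qquad M=2C^2+Y.
\end{gathered}
\end{equation}
If $\lambda\le1$, then $S\le H+1$, so $M$ is bounded by a polynomial in $L$ and $\rho_1$. The ratio $\nu$ never exceeds the input dimension, and it equals $1$ once the widths reach the input dimensions.

\section{Optimization Convergence Framework}
\label{sec:frame}

In this section $\cL$ is any differentiable function. Let $\cB$ be a set that contains the GD iterates $\theta_{t+1}=\theta_t-\eta_t\nabla\cL(\theta_t)$ and on which $\cL^*=\inf_\cB\cL$ is finite. The two conditions of CSB are bounds on the linearization error
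\[
D(\theta,\delta)=\cL(\theta+\delta)-\cL(\theta)-\ip{\nabla\cL(\theta)}{\delta}.
\]

\begin{cond}[{\bf RSC}]
\label{c:rsc}
There is a non-empty set $\cN_t$ with the following properties.
\begin{itemize}
\item[(a)] $\cN_t\subseteq\cB$.
\item[(b)] At least one of the following holds:
\begin{itemize}
\item[(b.1)] $\theta_{t+1}\in\cN_t$, and moreover $\theta_t\notin\cN_t$ or $\cL(\theta_t)\ne\inf_{\cN_t}\cL$;
\item[(b.2)] some point of $\cN_t$ has smaller loss than $\theta_t$.
\end{itemize}
\item[(c)] For some $\alpha_t>0$,
\begin{equation}
\label{eq:rsc}
D(\theta_t,\delta)\ge\frac{\alpha_t}2\norm\delta^2\quad\text{whenever }\theta_t+\delta\in\cN_t.
\end{equation}
\end{itemize}
\end{cond}

\begin{cond}[{\bf Smoothness}]
\label{c:smooth}
For some $\beta>0$, we have $D(\theta,\delta)\le\frac\beta2\norm\delta^2$ whenever $\theta,\theta+\delta\in\cB$.
\end{cond}

\begin{theo}[{\bf Global loss reduction}]
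\label{t:global}
Suppose that Conditions~\ref{c:rsc} and~\ref{c:smooth} hold at step $t$, that $\eta_t=\omega_t/\beta$ with $\omega_t\in(0,2)$, and that $\cL(\theta_t)\ne\cL^*$. Then $\gamma_t=(\inf_{\cN_t}\cL-\cL^*)/(\cL(\theta_t)-\cL^*)$ lies in $[0,1)$, and
\begin{equation}
\label{eq:contract}
\cL(\theta_{t+1})-\cL^*\le\Big(1-\frac{\alpha_t\omega_t(1-\gamma_t)}{\beta}(2-\omega_t)\Big)(\cL(\theta_t)-\cL^*).
\end{equation}
\end{theo}

The proof is in Appendix~\ref{app:frame}. It uses part (b) only to show that $\gamma_t<1$.

\begin{remark}[Stationary iterates]
\label{r:stat}
If $\nabla\cL(\theta_t)=0$, then $\theta_{t+1}=\theta_t$, and (c) gives $\cL\ge\cL(\theta_t)$ on $\cN_t$. This excludes both (b.1) and (b.2). Hence any verification of Condition~\ref{c:rsc} must assume $\nabla\cL(\theta_t)\ne0$.\qed
\end{remark}

For both operators, the restricted sets are defined through the average gradient $\mu_t=\E\nabla G(\theta_t)$, which CSB denote by $\nabla_\theta\bar G_t$. We take $\mu_t\ne0$ throughout, so that angles with $\mu_t$ are defined.

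\section{Optimization Analysis for DON}
\label{sec:don}

Fix $\rho,\rho_1>0$. Let $\cB$ be the convex set of parameters for which every hidden matrix is within $\rho$ of its initial value in spectral norm, and every output row is within $\rho_1$ of its initial value.

\begin{asmp}[{\bf Initialization for DONs}]
\label{as:don}
The hidden matrices are $\sigma_0$-initialized, and the initial output rows are unit vectors with any distribution. The branch and trunk inputs have norms $\sqrt R$ and $\sqrt{d_y}$.
\end{asmp}

\begin{asmp}[{\bf Iterates inside $\cB$}]
\label{as:iter}
Every GD iterate lies in the interior of $\cB$.
\end{asmp}

We use the constants~\eqref{eq:const} and a small parameter $\eps$, where
\[
\lambda=\sigma_0+\frac{\rho}{\sqrt{\min\{m_f,m_g\}}},\qquad \nu=\max\Big\{1,\frac R{m_f},\frac{d_y}{m_g}\Big\},\qquad \eps=\frac1{\sqrt{m_f}}+\frac1{\sqrt{m_g}}.
\]
Thus $\lambda\le1$ is exactly the condition under which CSB assert polynomial constants. For a displacement $\delta=(\delta_f,\delta_g)$ from $\theta_t$, put
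\begin{equation}
\label{eq:JX}
J=\ip{\mu_t}{\delta},\qquad X=X(\delta)=\sum_{k=1}^K\ip{\nabla_{\theta_f}f_k}{\delta_f}\ip{\nabla_{\theta_g}g_k}{\delta_g}.
\end{equation}
The gradients here and the residual $r$ below are evaluated at $\theta_t$. Both $X$ and $r$ depend on the sample, whereas $J$ does not. In this notation, the restricted set of CSB reads as follows.

\begin{defn}[{\bf $Q^t_\kappa$ sets for DONs}]
For $\kappa\in(0,1/\sqrt2]$, let
\[
Q^t_\kappa=\big\{\theta_t+\delta:\ |\cos(\delta,\mu_t)|\ge\kappa,\ \ \E[rX]\ge0,\ \ X\le0\text{ at every sample}\big\}.
\]
For $\rho_2>0$, let $B^t_\kappa$ consist of the points of $Q^t_\kappa\cap\cB$ within distance $\rho_2$ of $\theta_t$.
\end{defn}

\begin{theo}[{\bf RSC for DONs}]
\label{t:don-rsc}
Let Assumptions~\ref{as:act}, \ref{as:don} and~\ref{as:iter} hold.
\begin{itemize}
\item[(i)] For every $\rho_2>0$, the set $B^t_\kappa$ is non-empty and satisfies Condition~\ref{c:rsc}(a). Writing $\mu_t=(\mu_{t,f},\mu_{t,g})$, it satisfies Condition~\ref{c:rsc}(b) provided that
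\begin{equation}
\label{eq:nd}
\nabla_{\theta_b}\cL(\theta_t)\ne0\quad\text{and}\quad\norm{\mu_{t,b}}>\kappa\norm{\mu_t}\quad\text{for some }b\in\{f,g\}.
\end{equation}
\item[(ii)] With probability at least $1-(L-1)(\frac1{m_f}+\frac1{m_g})$, for all $t$ and all $\rho_2\in(0,\eps]$, inequality~\eqref{eq:rsc} holds on $\cN_t=B^t_\kappa$ with
\begin{equation}
\label{eq:alpha-don}
\alpha_t=2\kappa^2\norm{\mu_t}^2-c_1K^2\Big(\frac1{\sqrt{m_f}}+\frac1{\sqrt{m_g}}\Big),\qquad c_1=8M^2(1+\rho_2)^2.
\end{equation}
\end{itemize}
\end{theo}

\begin{theo}[{\bf Smoothness for DONs}]
\label{t:don-smooth}
Let Assumptions~\ref{as:act} and~\ref{as:don} hold. On the event of Theorem~\ref{t:don-rsc}(ii), which depends only on the initialization, Condition~\ref{c:smooth} holds with $\beta=6M^2K^2$. Moreover, $\alpha_t<\beta$ whenever $\theta_t\in\cB$.
\end{theo}

\begin{remark}[The suitable radii]
\label{r:radius}
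CSB do not specify $\rho_2$ in their statement. Example~\ref{ex:radius} shows that the order $\rho_2=O(\eps)$ cannot be improved for the set $B^t_\kappa$, whatever width-independent value is given to $c_1$. Their argument appears to allow any radius because it bounds $\delta^\top\nabla^2G\,\delta$ from above and then uses the result as a bound on the absolute value.\qed
\end{remark}

\begin{remark}[The non-stationarity hypothesis]
The larger block of $\mu_t$ has norm at least $\norm{\mu_t}/\sqrt2$. For $\kappa<1/\sqrt2$, hypothesis~\eqref{eq:nd} therefore holds as soon as neither the branch nor the trunk is stationary. The construction in CSB likewise needs $\nabla_{\theta_f}\cL(\theta_t)\ne0$, since its step length is bounded by a multiple of the norm of this vector. Example~\ref{ex:descent} shows that $\nabla\cL(\theta_t)\ne0$ alone is not enough for the set $B^t_\kappa$.\qed
\end{remark}

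Both restrictions come from the choice of $Q^t_\kappa$. They disappear if its sign constraints are replaced by the one inequality that the proof uses. Let
\[
\widetilde B^t_\kappa=\big\{\theta_t+\delta\in\cB:\ \norm\delta\le\rho_2,\ \ |\cos(\delta,\mu_t)|\ge\kappa,\ \ \E[(r+J)X]\ge-K^2M^2\eps\norm\delta^2\big\}.
\]

\begin{theo}[{\bf RSC for DONs at any radius}]
\label{t:don-any}
Let Assumptions~\ref{as:act}, \ref{as:don} and~\ref{as:iter} hold, let $\kappa\in(0,1/\sqrt2]$, and let $\rho_2>0$ be arbitrary. If $\nabla\cL(\theta_t)\ne0$, then $\widetilde B^t_\kappa$ satisfies Condition~\ref{c:rsc}(a) and (b). On the event of Theorem~\ref{t:don-rsc}(ii), inequality~\eqref{eq:rsc} holds on $\widetilde B^t_\kappa$ with $\alpha_t$ as in~\eqref{eq:alpha-don}, and $\widetilde B^t_\kappa$ contains every point of $B^t_\kappa$ with $\norm\delta\le\eps$ or $J\le0$.
\end{theo}

The three theorems are proved in Appendix~\ref{app:don}.

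\paragraph{Optimization Under Gradient Descent for DONs.} Work on the event above, with $\eta_t=\omega_t/\beta$. Consider a non-stationary iterate with $\norm{\mu_t}^2>c_1K^2\eps/(2\kappa^2)$, a threshold that decreases with the widths. Theorem~\ref{t:global} gives the contraction~\eqref{eq:contract} with $\gamma_t<1$ for $\cN_t=\widetilde B^t_\kappa$ and any $\rho_2$. For $\cN_t=B^t_\kappa$ and $\rho_2\le\eps$, it gives~\eqref{eq:contract} as well, with $\gamma_t<1$ under~\eqref{eq:nd}.

\section{Optimization Analysis for FNO}
\label{sec:fno}

Fix $\rho_w,\rho_r,\rho_1>0$. Now let $\cB$ be the convex set on which each $W^{(l)}$, each $R^{(l)}$, and $v$ are within $\rho_w$, $\rho_r$, and $\rho_1$ of their initial values, respectively. Assumption~\ref{as:iter} refers to this set.

\begin{asmp}[{\bf Initialization for FNOs}]
\label{as:fno}
The matrices $W^{(l)}$ are $\sigma_w$-initialized, the matrices $R^{(l)}$ are $\sigma_r$-initialized, and the initial $v$ is a unit vector with any distribution. The inputs have norm $\sqrt d$.
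\end{asmp}

We use the constants~\eqref{eq:const} with $\lambda=\sigma_w+\sigma_r+(\rho_w+\rho_r)/\sqrt m$ and $\nu=\max\{1,d/m\}$. Again, $\lambda\le1$ is the condition of CSB for polynomial constants.

\begin{defn}[{\bf $Q^t_\kappa$ sets for FNOs}]
For $\kappa\in(0,1)$, let $Q^t_\kappa=\{\theta_t+\delta:|\cos(\delta,\mu_t)|\ge\kappa\}$. For $\rho_2>0$, let $B^t_\kappa$ consist of the points of $Q^t_\kappa\cap\cB$ within distance $\rho_2$ of $\theta_t$.
\end{defn}

\begin{theo}[{\bf RSC for FNOs}]
\label{t:fno-rsc}
Let Assumptions~\ref{as:act}, \ref{as:iter} and~\ref{as:fno} hold, and let $\rho_2>0$ be arbitrary. The set $B^t_\kappa$ is non-empty and satisfies Condition~\ref{c:rsc}(a). It satisfies Condition~\ref{c:rsc}(b) if $\nabla\cL(\theta_t)\ne0$. With probability at least $1-\frac{2L+1}m$, for all $t$, inequality~\eqref{eq:rsc} holds on $\cN_t=B^t_\kappa$ with
\[
\alpha_t=2\kappa^2\norm{\mu_t}^2-\frac{c_1}{\sqrt m},\qquad c_1=2M^2(1+\rho_2).
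\]
\end{theo}

\begin{theo}[{\bf Smoothness for FNOs}]
\label{t:fno-smooth}
Let Assumptions~\ref{as:act} and~\ref{as:fno} hold. On the event of Theorem~\ref{t:fno-rsc}, which depends only on the initialization, Condition~\ref{c:smooth} holds with $\beta=4M^2$. Moreover, $\alpha_t<\beta$ whenever $\theta_t\in\cB$.
\end{theo}

Both theorems are proved in Appendix~\ref{app:fno}.

\paragraph{Optimization Under Gradient Descent for FNOs.} On this event, with $\eta_t=\omega_t/\beta$, Theorem~\ref{t:global} gives~\eqref{eq:contract} with $\gamma_t<1$ at every non-stationary iterate satisfying $\norm{\mu_t}^2>c_1/(2\kappa^2\sqrt m)$.

\begin{remark}[The benefits of width]
The two benefits identified by CSB can be read off for both operators. The threshold on $\norm{\mu_t}^2$ decays like the inverse square root of the width, and $\lambda\le1$ allows hidden-layer radii proportional to the square root of the width.\qed
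\end{remark}

\section{Comparison with the Original Proof}
\label{sec:comp}

Table~\ref{tab:comp} lists what replaces each part of the original argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
&\textbf{CSB}&\textbf{This paper}\\
\midrule
Branch and trunk bounds&Imported from \citet{bczb}&Lemma~\ref{lem:line}\\
FNO bounds&Six tensor estimates, six cases of Hessian blocks&Lemma~\ref{lem:line}\\
DON loss&Three Hessian blocks at an intermediate point&Lemma~\ref{lem:square}\\
FNO loss&Adapted from \citet{bczb}&Lemma~\ref{lem:square}\\
A point of smaller loss&Planar constructions with cases on angles&Lemma~\ref{lem:descent}\\
\midrule
DON failure probability&$2KL(1/m_f+1/m_g)$&$(L-1)(1/m_f+1/m_g)$\\
FNO failure probability&$2(L+2)/m$&$(2L+1)/m$\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs and the resulting probabilities.}
\label{tab:comp}
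\end{table}

\paragraph{Why tensor norms are not needed.} The method of \citet{lzb} pairs a tensor norm with the $\ell_\infty$ norm of a backpropagated vector. It was designed for output vectors of norm about $\sqrt m$, where Euclidean estimates give no decay. In the models of CSB the output vector has norm at most $1+\rho_1$, so the Cauchy--Schwarz inequality already retains the factor $1/\sqrt m$ in~\eqref{eq:net}.

\paragraph{Why the Hessian of the loss is not needed.} A second-order expansion of the loss evaluates residuals and gradients at an unknown intermediate point. They must then be moved back to $\theta_t$, where the restricted set is defined. In Lemma~\ref{lem:square}, the residuals and the average gradient are at $\theta_t$ from the start.

\section{Conclusion}
\label{sec:concl}

The GD guarantees for wide DONs and FNOs follow from one estimate along a line and one identity for the square loss. The identity also shows which constraint the restricted set of a DON should carry. As in CSB, the guarantees concern one step at a time: the iterates are assumed to stay in $\cB$, and no uniform bound on $\alpha_t$ or $\gamma_t$ along the trajectory is claimed.

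\appendix

\section{Optimization Convergence Analysis for Section~\ref{sec:frame}}
\label{app:frame}

We begin with two lemmas that will verify the conditions. The first gives RSC and smoothness together.

\begin{lemm}[{\bf Square loss}]
\label{lem:square}
Let $\cL=\E[r^2]$, and suppose that $|r|\le\Lambda$ and $\norm{\nabla G}\le\Lambda$ on a convex set $\cB$, at every sample. For $\theta,\theta+\delta\in\cB$, put
\[
r=r(\theta),\qquad J=\ip{\E\nabla G(\theta)}{\delta},\qquad e=G(\theta+\delta)-G(\theta)-\ip{\nabla G(\theta)}{\delta}.
\]
Then
\[
J^2+2\E[(r+J)e]\ \le\ D(\theta,\delta)\ \le\ \Lambda^2\norm\delta^2+2\Lambda\,\E|e|.
\]
\end{lemm}

\begin{proof}
Let $\Delta=G(\theta+\delta)-G(\theta)$. Expanding $(r+\Delta)^2$ and using $\nabla\cL=2\E[r\nabla G]$ gives
\begin{equation}
\label{eq:identity}
D(\theta,\delta)=\E[\Delta^2]+2\E[re].
\end{equation}
For the upper bound, use $|\Delta|\le\Lambda\norm\delta$. For the lower bound, use $\Delta^2\ge2J\Delta-J^2$ and $\E\Delta=J+\E e$.
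\end{proof}

\begin{lemm}[{\bf A point of smaller loss}]
\label{lem:descent}
Let $V$ be a subspace that is not orthogonal to $\nabla\cL(\theta_t)$, and let $U$ be a non-empty relatively open subset of $V$. Suppose that for each $w\in U$ we have $\theta_t+sw\in\cN_t$ whenever $|s|>0$ is small enough. Then Condition~\ref{c:rsc}(b.2) holds.
\end{lemm}

\begin{proof}
A non-zero linear functional on $V$ cannot vanish on $U$. Choose $w\in U$ with $\ip{\nabla\cL(\theta_t)}{w}\ne0$, and take a small $s$ of the opposite sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:global}]
Let $p=\nabla\cL(\theta_t)$. For $\theta_t+\delta\in\cN_t$, inequality~\eqref{eq:rsc} gives
\[
\cL(\theta_t)-\cL(\theta_t+\delta)\le\norm p\norm\delta-\frac{\alpha_t}2\norm\delta^2\le\frac{\norm p^2}{2\alpha_t}.
\]
The supremum of the left side is $(1-\gamma_t)(\cL(\theta_t)-\cL^*)$. Smoothness, applied with $\delta=-\eta_tp$, now yields
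\[
\cL(\theta_t)-\cL(\theta_{t+1})\ge\frac{\omega_t(2-\omega_t)}{2\beta}\norm p^2\ge\frac{\alpha_t\omega_t(2-\omega_t)}{\beta}(1-\gamma_t)(\cL(\theta_t)-\cL^*),
\]
which is~\eqref{eq:contract}. Part (a) gives $\gamma_t\ge0$. By Remark~\ref{r:stat} we have $p\ne0$, so $\cL(\theta_{t+1})<\cL(\theta_t)$. Hence (b.1) implies (b.2), and (b.2) says that $\gamma_t<1$.
\end{proof}

\section{Analysis for a Network Along a Line}
\label{app:net}

Our one imported result is the following~\citep[Theorem~II.13]{ds}: an $m\times d$ matrix $Z$ with independent standard Gaussian entries satisfies $\Pr(\norm Z>\sqrt m+\sqrt d+x)\le\exp(-x^2/2)$ for $x\ge0$. Taking $x=\sqrt{2\log m}$ shows that a $\sigma$-initialized $m\times d$ matrix $W$ satisfies
\begin{equation}
\label{eq:gauss}
\norm W\le\sigma\sqrt{\max\{m,d\}}\quad\text{with probability at least }1-1/m.
\end{equation}
Everything else in the proof is deterministic.

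\begin{lemm}[{\bf Bounds along a line}]
\label{lem:line}
In the network~\eqref{eq:net}, let $a_0$ be fixed, let $A_1,\dots,A_H,v$ be affine functions of $s$, and let Assumption~\ref{as:act} hold. At any $s$ for which
\begin{equation}
\label{eq:hyp}
\begin{gathered}
\norm{a_0}\le\sqrt{\nu m},\qquad\norm{A_1}\le\lambda\sqrt\nu,\qquad\norm{A_l}\le\lambda\ \ (l\ge2),\qquad\norm v\le1+\rho_1,\\
\norm{\dot A_l}\le2/\sqrt m\ \ (l\ge1),\qquad\norm{\dot v}\le1,
\end{gathered}
\end{equation}
we have $|h|\le C$, $|\dot h|\le C$, and $|\ddot h|\le C/\sqrt m$.
\end{lemm}

\begin{proof}
Replacing $(A_1,a_0)$ by $(A_1/\sqrt\nu,\sqrt\nu\,a_0)$, we may assume that $\norm{a_0}\le\nu\sqrt m$ and $\norm{A_l}\le\lambda$ for all $l$. With $z_l=A_la_{l-1}$, we have $\dot a_0=\ddot a_0=0$ and
\begin{align*}
\dot z_l&=A_l\dot a_{l-1}+\dot A_la_{l-1},&\dot a_l&=\phi'(z_l)\odot\dot z_l,\\
\ddot z_l&=A_l\ddot a_{l-1}+2\dot A_l\dot a_{l-1},&\ddot a_l&=\phi'(z_l)\odot\ddot z_l+\phi''(z_l)\odot\dot z_l\odot\dot z_l.
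\end{align*}
A non-negative sequence with $x_0\le b$ and $x_l\le\lambda x_{l-1}+b$ satisfies $x_l\le Sb$ for $l\le H$. We apply this three times, using $\norm{z\odot z}\le\norm z^2$ in the last line:
\begin{align*}
\norm{a_l}&\le\lambda\norm{a_{l-1}}+|\phi(0)|\sqrt m,&&\text{so }\norm{a_l}\le C_0\sqrt m;\\
\norm{\dot a_l}\le\norm{\dot z_l}&\le\lambda\norm{\dot a_{l-1}}+2C_0,&&\text{so }\norm{\dot a_l}\le\norm{\dot z_l}\le C_1;\\
\norm{\ddot a_l}&\le\lambda\norm{\ddot a_{l-1}}+4C_1+\beta_\phi C_1^2,&&\text{so }\norm{\ddot a_l}\le C_2.
\end{align*}
The product rule for $h=\ip{v}{a_H}/\sqrt m$ then gives
\[
|h|\le(1+\rho_1)C_0,\qquad|\dot h|\le C_0+(1+\rho_1)C_1,\qquad\sqrt m\,|\ddot h|\le2C_1+(1+\rho_1)C_2.
\]
Each right side is at most $C$, because $C_0\le C_1$ and $2C_1\le C_2$.
\end{proof}

\section{Analysis for Deep Operator Networks}
\label{app:don}

\subsection{Bounds on the Predictor}

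By a union bound, all $2(L-1)$ initial hidden matrices satisfy the norm bound in~\eqref{eq:gauss} with probability at least $1-(L-1)(1/m_f+1/m_g)$. We work on this event. By the triangle inequality, every $f_k$ and $g_k$ satisfies~\eqref{eq:hyp} at every point of $\cB$, along every line traversed at unit speed. Put $\xi=\sum_k\dot f_k\dot g_k$. Lemma~\ref{lem:line} and the product rule give
\[
|G|\le KC^2,\qquad|\dot G|\le2KC^2,\qquad|\xi|\le KC^2,\qquad|\dot\xi|\le KC^2\eps,\qquad|\ddot G-2\xi|\le KC^2\eps.
\]
Since the direction is arbitrary, Lemma~\ref{lem:square} applies with $\Lambda=KM$.

Let $\theta,\theta+\delta\in\cB$ with $\tau=\norm\delta>0$, and follow the line $\theta+s\delta/\tau$. By Taylor's theorem, $e=\frac12\tau^2\ddot G(s)$ for some $s\in[0,\tau]$. The quantity $X$ of~\eqref{eq:JX}, with gradients taken at $\theta$, equals $\tau^2\xi(0)$. Since $\eps\le2$ and $|\xi(s)-\xi(0)|\le KC^2\eps\tau$, we obtain
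\begin{equation}
\label{eq:e-don}
|e|\le\Lambda\tau^2,\qquad|X|\le\Lambda\tau^2,\qquad|e-X|\le\Lambda\eps(1+\tau)\tau^2.
\end{equation}

\subsection{RSC and Smoothness Results}

\begin{proof}[Proof of Theorems~\ref{t:don-rsc} and~\ref{t:don-any}]
\emph{The RSC inequality.} Let $\theta_t+\delta\in\widetilde B^t_\kappa$. We have $J^2\ge\kappa^2\norm{\mu_t}^2\tau^2$ and $|r+J|\le\Lambda(1+\tau)$. Lemma~\ref{lem:square} and~\eqref{eq:e-don} give
\begin{align*}
D(\theta_t,\delta)&\ge J^2+2\E[(r+J)X]-2\Lambda^2\eps(1+\tau)^2\tau^2\\
&\ge\big(\kappa^2\norm{\mu_t}^2-4\Lambda^2\eps(1+\rho_2)^2\big)\tau^2=\frac{\alpha_t}2\tau^2.
\end{align*}
On $B^t_\kappa$ we have $\E[(r+J)X]\ge J\,\E X$. The right side is at least $-\Lambda^2\tau^3$, and it is non-negative if $J\le0$. So a point of $B^t_\kappa$ lies in $\widetilde B^t_\kappa$ if $\tau\le\eps$ or $J\le0$. This proves Theorem~\ref{t:don-rsc}(ii) and the last sentence of Theorem~\ref{t:don-any}.

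Condition~\ref{c:rsc}(a) holds for both sets by definition. The remaining claims use only that $\theta_t$ is interior to $\cB$, and not the event above.

\emph{The set $B^t_\kappa$.} For $b\in\{f,g\}$, let $V_b$ be the subspace of displacements that move only $\theta_b$. On $V_b$ we have $X=0$, so only the cosine constraint of $Q^t_\kappa$ remains. The vector $\mu_{t,b}\in V_b$ has cosine $\norm{\mu_{t,b}}/\norm{\mu_t}$ with $\mu_t$. For the larger block this is at least $1/\sqrt2\ge\kappa$, so $B^t_\kappa$ is non-empty. Under~\eqref{eq:nd}, Lemma~\ref{lem:descent} applies with $V=V_b$ and $U=\{w\in V_b:|\cos(w,\mu_t)|>\kappa\}$.

\emph{The set $\widetilde B^t_\kappa$.} Apply Lemma~\ref{lem:descent} with $V$ the whole space and
\[
U=\big\{w:\ |\cos(w,\mu_t)|>\kappa,\ \ \E[rX(w)]>-\Lambda^2\eps\norm w^2\big\}.
\]
For $w\in U$ and small $s\ne0$, the point $\theta_t+sw$ lies in $\widetilde B^t_\kappa$, since $JX=O(s^3)$. To see that $U$ is non-empty, suppose by symmetry that $\norm{\mu_{t,f}}\ge\norm{\mu_{t,g}}$, and take $w=(\mu_{t,f},\zeta\mu_{t,g})$ with $\zeta>0$ small. Then $X(w)=O(\zeta)$. Also $\norm w^2\le\ip{w}{\mu_t}$, so $\cos^2(w,\mu_t)\ge\ip{w}{\mu_t}/\norm{\mu_t}^2>1/2\ge\kappa^2$.
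\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:don-smooth}]
Lemma~\ref{lem:square} and~\eqref{eq:e-don} give $D(\theta,\delta)\le3\Lambda^2\tau^2=\frac\beta2\tau^2$. Moreover, $\alpha_t<2\norm{\mu_t}^2\le2\Lambda^2<\beta$.
\end{proof}

\section{Analysis for Fourier Neural Operators}
\label{app:fno}

\subsection{Bounds on the Predictor}

All $2L+1$ initial matrices satisfy the norm bound in~\eqref{eq:gauss} with probability at least $1-(2L+1)/m$. Since $F$ is unitary, for $l\ge2$ and along any line traversed at unit speed,
\[
\sqrt m\,\norm{A_l}\le\norm{W^{(l)}}+\norm{R^{(l)}},\qquad\sqrt m\,\norm{\dot A_l}\le\norm{\dot W^{(l)}}+\norm{\dot R^{(l)}}\le2.
\]
The same holds for $l=1$ without the Fourier term. On the event above, \eqref{eq:hyp} therefore holds throughout $\cB$. By Lemma~\ref{lem:line} and Taylor's theorem, Lemma~\ref{lem:square} applies with $\Lambda=M$, and $|e|\le M\tau^2/(2\sqrt m)$, where $\tau=\norm\delta$.

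\subsection{RSC and Smoothness Results}

\begin{proof}[Proof of Theorem~\ref{t:fno-rsc}]
The open set $U=\{w:|\cos(w,\mu_t)|>\kappa\}$ contains $\mu_t$, and $\theta_t$ is interior to $\cB$. Hence $B^t_\kappa\subseteq\cB$ is non-empty, and Lemma~\ref{lem:descent} gives Condition~\ref{c:rsc}(b) when $\nabla\cL(\theta_t)\ne0$. For $\theta_t+\delta\in B^t_\kappa$, Lemma~\ref{lem:square} and $|r+J|\le M(1+\rho_2)$ give
\[
D(\theta_t,\delta)\ge\Big(\kappa^2\norm{\mu_t}^2-\frac{M^2(1+\rho_2)}{\sqrt m}\Big)\tau^2=\frac{\alpha_t}2\tau^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fno-smooth}]
Lemma~\ref{lem:square} gives $D(\theta,\delta)\le M^2(1+1/\sqrt m)\tau^2\le\frac\beta2\tau^2$. Moreover, $\alpha_t<2\norm{\mu_t}^2\le2M^2<\beta$.
\end{proof}

\section{Counterexamples for Section~\ref{sec:don}}
\label{app:ex}

Both examples have $K=n=1$ and $t=0$. Sufficiently small summable step sizes ensure Assumption~\ref{as:iter}.

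\begin{exam}[{\bf The radius of $B^t_\kappa$ must be $O(\eps)$}]
\label{ex:radius}
Take one sample, any depth $L\ge2$, $m_f=m_g=m$, $\phi\equiv1$, and $\kappa=1/\sqrt{10}$. With $b=(1,\dots,1)/\sqrt m$ and output rows $v_f,v_g$, the prediction is $G=\ip{v_f}{b}\ip{v_g}{b}$. Start from $v_f=v_g=b$. Let $s=\min\{1/4,\rho_1/2,\rho_2/\sqrt5\}$ and $G^\dagger=1+s/4$, and let $\delta$ move $v_f$ by $2sb$ and $v_g$ by $-sb$. Then
\[
\norm{\mu_0}^2=2,\qquad\norm\delta^2=5s^2,\qquad J=s,\qquad e=X=-2s^2,\qquad r=-s/4,
\]
so $\theta_0+\delta\in B^0_\kappa$. By~\eqref{eq:identity},
\[
D(\theta_0,\delta)=(s-2s^2)^2+s^3\le s^2(1-2s).
\]
Inequality~\eqref{eq:rsc} with $\alpha_0=2\kappa^2\norm{\mu_0}^2-c_1\eps$ requires $D(\theta_0,\delta)\ge s^2(1-\frac52c_1\eps)$, and hence $s\le\frac54c_1\eps$. If $\rho_1$ is fixed and $c_1$ stays bounded as $m\to\infty$, this forces $\rho_2=O(\eps)$.\qed
\end{exam}

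\begin{exam}[{\bf A non-zero gradient does not suffice for $B^t_\kappa$}]
\label{ex:descent}
Fix any $\kappa\in(0,1/\sqrt2]$. Take $L=m_f=m_g=d_y=2$, an odd activation equal to $1$ on $[2,\infty)$, and three output locations $y_1,y_2,-y_2$ with $y_1\perp y_2$. Let $b_1=(1,1)/\sqrt2$ and $b_2=(1,-1)/\sqrt2$. With positive probability the hidden units are saturated throughout $\cB$, with branch layer $\sqrt2\,b_1$ and trunk layers $\sqrt2\,b_1$, $\sqrt2\,b_2$, $-\sqrt2\,b_2$. In the coordinates $p=\ip{v_f}{b_1}$ and $w_j=\ip{v_g}{b_j}$, the predictions are then $pw_1$, $pw_2$, $-pw_2$.

Start from $(p,w_1,w_2)=(p_0,1,0)$, where $p_0=\kappa/\sqrt{1-\kappa^2}\le1$, and take the targets $p_0,1,-1$. Then
\[
3\cL=(pw_1-p_0)^2+2(pw_2-1)^2,\qquad\mu_0=\tfrac13(1,p_0,0),\qquad\partial_{w_2}\cL(\theta_0)\ne0.
\]
The constraints $X\le0$ at $\pm y_2$ force $\delta_p\delta_{w_2}=0$. If $\delta_{w_2}\ne0$, then $\delta_p=0$ and $|\cos(\delta,\mu_0)|=\kappa|\delta_{w_1}|/\norm\delta<\kappa$. Hence $w_2=0$ on $B^0_\kappa$, and there $\cL\ge2/3=\cL(\theta_0)$. The next iterate has $w_2\ne0$, so it lies outside $B^0_\kappa$. Thus (b.1) and (b.2) both fail, for every $\rho_2$.\qed
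\end{exam}

\end{document}
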